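# Self-decomposable errors and the convergence of the Gibbs sampler for latent Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of a Gaussian field observed with independent self-decomposable errors, when the data are generated by the model. This class of errors contains the Cauchy and every Student distribution. For a Markov field on any graph, we show that posterior mutual information, averaged over the data, decays exponentially with distance. The rate depends only on the condition number of the prior and cannot be improved. We then consider finite-range fields on $n$ sites of $\mathbb Z^d$, with precision eigenvalues bounded above and away from zero, and errors which also have Lipschitz log-densities. With high probability the single-site Gibbs sampler converges from a warm start in $n^{o(1)}$ sweeps. A data-tempered version, started from a prior draw, reaches the posterior in total variation after $n^{1+o(1)}$ updates. We assume neither log-concavity, nor weak interaction, nor any sign condition on the prior. An example shows that warm-start convergence can take $e^{c\sqrt n}$ updates for data which conflict with the model.

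## 1. Introduction

Many models in spatial statistics, imaging and time series combine a latent Gaussian field with independent observation errors:

$$
Y_i=X_i+Z_i,\quad i\in O,\qquad\qquad X=(X_i)_{i\in V}\sim N(m,\Sigma).\tag{1}
$$

Here $V$ is a set of $n$ sites, and $O\subset V$ contains those which are observed. Heavy-tailed errors protect inference about $X$ against outliers. They also make the posterior distribution non-log-concave, since each surprising observation can be either believed or discarded, and these decisions interact through the prior. The resulting computational difficulties are well documented [19].

Papaspiliopoulos and Roberts [22] studied (1) with Cauchy errors and an unknown common mean $\Theta$. They showed that the centred two-component Gibbs sampler is not geometrically ergodic, whereas its non-centred counterpart is uniformly ergodic. Both algorithms call for an exact draw from $\mathcal L(X\mid\Theta,Y)$. This is an $n$-dimensional non-log-concave sampling problem, and their theory leaves its cost open.

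Later work has established geometric ergodicity for related heavy-tailed models of fixed size [4, 11]. There are also bounds on the dependence on size for log-concave targets [2] and for models with conditionally independent groups [3]. None of these covers a strongly dependent field with Student errors as $n$ grows.

The main obstacle is that rapid decay of dependence under the prior need not survive conditioning. Rebeschini and van Handel [23] construct hidden Markov fields in which it is lost, even though the data come from the model. They prove that it survives under a monotonicity assumption. El Alaoui and Montanari [15] obtain near-optimal local estimators on amenable graphs when a little side information is available. For the ferromagnetic random field Ising model, El Alaoui, Eldan, Gheissari and Piana [14] derive sampling guarantees from an assumed decay of correlations; see also [17].

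In this paper we identify a property of the errors which guarantees such decay, namely self-decomposability. Suppose that the data come from (1), that the errors are self-decomposable, and that the prior is Markov on some graph and has condition number $\kappa$. Theorem 3.2 states that, for disjoint sets of sites $A$ and $B$,

$$
I(X_A;X_B\mid Y)\le\sum_{j\in A}\log\frac{1+\rho^{2\,\mathrm{dist}(j,B)}}{1-\rho^{2\,\mathrm{dist}(j,B)}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

The scales and tails of the errors do not enter, nor do the size and degrees of the graph.

Theorem 3.3 turns this inequality into a sampling guarantee for well-conditioned finite-range fields on $\mathbb Z^d$, with errors whose log-densities are Lipschitz. For data from the model, a Gibbs sampler which introduces the observations one at a time samples the whole posterior in $n^{1+o(1)}$ updates. This applies to Student errors of any fixed scale and degrees of freedom, in every dimension $d$, with interactions of either sign. We know of no earlier polynomial bound in this generality.

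Section 2 introduces the assumptions and algorithms, together with an example of slow convergence. Section 3 states the main results. Section 4 applies them to the model of [22] with unknown mean, and Section 5 discusses their limits. All proofs are in Section 6.

## 2. Models, algorithms and motivation

### 2.1. Latent Gaussian fields

In (1), the mean $m$ and the positive definite covariance $\Sigma$ are known, and we write $Q=\Sigma^{-1}$. The errors are independent of each other and of $X$. The symbols $\mathbf P$ and $\mathbf E$ refer to $(X,Y)$ generated by (1), and $\pi=\mathcal L(X\mid Y)$. The conditional mutual information $I(X_A;X_B\mid Y)$ is the average, over $Y$, of the mutual information under $\pi$.

Our basic assumption is the following.

**(SD)** Each $Z_i$ is *self-decomposable*: for every $c\in(0,1)$ there is a variable $Z_i'$, independent of $Z_i$, such that $cZ_i+Z_i'$ has the law of $Z_i$.

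The cases $c=0$ and $c=1$ hold trivially. Examples are the Gaussian, Cauchy and other stable laws, the double exponential, and the Student and generalised hyperbolic laws [16]. The class is closed under convolution. It contains $Z_i=0$, so exact observations are allowed.

The algorithmic results need two further assumptions. Distances in $\mathbb Z^d$ are taken in the supremum norm.

**(L)** Each $Z_i$ has a positive density $f_i$, and $\log f_i$ is $K$-Lipschitz.

**(M)** $V\subset\mathbb Z^d$, $\ \alpha I\preceq Q\preceq\beta I$ with $0<\alpha<\beta$, and $Q_{ij}=0$ when $|i-j|>r$, where $r$ is a positive integer.

Every Student law satisfies (SD) and (L). We put $\kappa=\beta/\alpha$. None of $K,\kappa,r$ is required to be small.

### 2.2. Gibbs sampling and data tempering

For $W\subset V$, let $E_Wg=\pi(g\mid X_{V\setminus W})$, and define

$$
\mathcal V_W(g)=\pi\{(g-E_Wg)^2\},\qquad \mathcal E_W(g)=\sum_{i\in W}\mathcal V_{\{i\}}(g),\qquad P_W=\frac1{|W|}\sum_{i\in W}E_{\{i\}}.
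$$

Thus $P_W$ redraws one uniformly chosen site of $W$ from its full conditional distribution. The random-scan Gibbs sampler is $P=P_V$, and a *sweep* consists of $n$ updates. We write $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$, and call $\nu$ *$M$-warm* if $\nu\le M\pi$.

The second algorithm uses the familiar device of adding the data gradually [9]. List the observed sites as $i_1,i_2,\ldots$, and let $\pi_j$ be the posterior given the first $j$ observations. The *tempered Gibbs sampler* with run length $t$ is as follows.

1. Draw $X$ from the prior $\pi_0$.
2. For $j=1,\ldots,|O|$, make $t$ random-scan updates for the target $\pi_j$, choosing only sites within distance $\lceil\log^2n\rceil$ of $i_j$.

### 2.3. A motivating example

The assumptions above do not give fast convergence for all data.

**Proposition 2.1.** *There are constants $\alpha,\beta,c>0$ with the following property. For all large $L$ there is a model on $n=3L^2$ sites, with standard Cauchy errors and satisfying (M) with $d=2$ and $r=3$, together with a data vector $y$ and a $3$-warm law $\nu$, such that*

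$$
\|\nu P^t-\pi\|\ge 1/4\qquad\text{for all }t\le e^{c\sqrt n}.
$$

In the example, each location carries two contradictory observations. The posterior must discard one of them, and the prior encourages neighbouring locations to make the same choice. This produces two global explanations of the data, between which the sampler hardly moves.

Data generated by the same model still contain patches of this kind, of growing size as $n\to\infty$. A proof of fast convergence must therefore use the distribution of the data, and it must allow for local multimodality.

## 3. Convergence of the Gibbs sampler for latent Gaussian fields

### 3.1. Gaussian models

With Gaussian errors, the posterior precision is $Q$ plus a diagonal matrix, and the convergence of the Gibbs sampler is a problem in linear algebra [24]. So is the decay of dependence. The entries of the inverse of a sparse positive definite matrix with condition number $\kappa$ decay at least as fast as $\rho^{\,\mathrm{dist}}$, where

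$$
\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1).\tag{2}
$$

See [12], and [10] for the underlying method of exponential weights. Gaussian mutual information is quadratic in a small correlation, so it decays at rate $\rho^2$. We show next that this rate persists for all self-decomposable errors.

### 3.2. General theory

The first result allows an arbitrary covariance matrix.

**Theorem 3.1.** *Let $(X,Y)$ follow (1), and assume (SD). Let $A,B\subset V$ be disjoint, and let $t:V\to[0,\infty)$ vanish on $B$ and be positive on $A$. Suppose that at least one of the matrices*

$$
\big(\Sigma_{jk}\cosh(t_j-t_k)\big)_{j,k},\qquad \big(Q_{jk}\cosh(t_j-t_k)\big)_{j,k}
$$

*is positive semidefinite. Then*

$$
I(X_A;X_B\mid Y)\le\sum_{j\in A}\log\coth t_j .
$$

Join two sites when the corresponding entry of $Q$ is non-zero, and let $\mathrm{dist}$ denote distance in this graph.

**Theorem 3.2.** *Let $(X,Y)$ follow (1), and assume (SD) and $\alpha I\preceq Q\preceq\beta I$. With $\kappa=\beta/\alpha>1$ and $\rho$ as in (2), all disjoint $A,B\subset V$ satisfy*

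$$
I(X_A;X_B\mid Y)\le\sum_{j\in A}\log\frac{1+\rho^{2\,\mathrm{dist}(j,B)}}{1-\rho^{2\,\mathrm{dist}(j,B)}}.\tag{3}
$$

*Remark 1.* The rate is optimal. A stationary Gaussian AR(1) sequence with coefficient $\rho$ has condition number at most $(1+\rho)^2/(1-\rho)^2$. With no observations, two sites at distance $k$ have mutual information $-\frac12\log(1-\rho^{2k})$. As $k\to\infty$ this is one quarter of the bound (3).

*Remark 2.* Since exact observations satisfy (SD), both theorems remain true if we also condition on $X_S$, for any set $S$.

*Remark 3.* Theorem 3.1 also covers non-Markov processes. Let $\Delta$ be a metric on $V$. Suppose that $\Sigma\succeq\beta^{-1}I$ and that, for some $\gamma>0$,

$$
\max_j\sum_k|\Sigma_{jk}|\{\cosh(\gamma\Delta(j,k))-1\}\le\beta^{-1}.
$$

The norm of a symmetric matrix is at most its largest absolute row sum, so we may take $t_j=\gamma\Delta(j,B)$.

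### 3.3. The cost of sampling on lattices

Put

$$
\eta=\frac1{5d^2},\qquad T_n=\big\lceil\exp\{(\log n)^{1-\eta}\}\big\rceil,\qquad \delta_n=\exp\{-(\log n)^{1+\eta}\}.
$$

Then $T_n=n^{o(1)}$, and $\delta_n$ tends to zero faster than any power of $n$.

**Theorem 3.3.** *Let the data follow (1), and assume (SD), (L) and (M). There is $n_0$, depending only on $d,r,\alpha,\beta,K$, such that the following hold for $n\ge n_0$.*

1. *With probability at least $1-\delta_n$ over $Y$, every bounded $g$ satisfies*
$$
\mathrm{Var}_\pi(g)\le T_n\,\mathcal E_V(g)+\delta_n^2\|g\|_\infty^2.\tag{4}
$$
*On this event, every $M$-warm law $\nu$ satisfies, for all $t\geq0$,*
$$
\|\nu P^t-\pi\|\le M\big(e^{-t/(2nT_n)}+\delta_n\big).
$$

2. *The law $\nu_Y$ of the output of the tempered Gibbs sampler with run length $T_n$ satisfies $\mathbf E\|\nu_Y-\pi\|\le\delta_n$. After the prior draw, this sampler makes at most $nT_n$ single-site updates.*

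Inequality (4) is a weak Poincaré inequality; see [1] for the general theory.

*Remark 4.* Each update can be made by rejection sampling at bounded expected cost. If the prior conditional mean at site $i$ is $b$, a suitable envelope is proportional to $\exp\{-Q_{ii}(x-b)^2/2+K|x-b|\}$. The prior draw can be approximated to accuracy $\delta_n$ by $O(n\log^2n)$ Gaussian Gibbs updates [2]. The total cost is therefore $n^{1+o(1)}$.

*Remark 5.* The roles of signal and error can be exchanged. Suppose that we observe $AZ$ in standard Gaussian noise, where the coefficients $Z_i$ are drawn from independent Student priors and $Q=A^{\mathsf T}A$ satisfies (M). The least squares estimator is sufficient and has the form (1). Hence the results also apply to such inverse problems with heavy-tailed priors.

## 4. Latent Gaussian process models with unknown mean

We now return to the model of [22, Section 4], in which $O=V$, $m=\Theta\mathbf 1$, and $\Theta$ has a flat prior. Put

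$$
s^2=(\mathbf 1^{\mathsf T}Q\mathbf 1)^{-1},\qquad \bar X=s^2\,\mathbf 1^{\mathsf T}QX.
$$

The centred sampler alternates a draw from $\mathcal L(X\mid\Theta,Y)$ with a draw $\Theta\sim N(\bar X,s^2)$.

We start it from $\Theta_0\sim N(\mathrm{med}\,Y,s^2/2)$, where $\mathrm{med}\,Y$ is the sample median. We replace each draw of $X$ by a run of the tempered Gibbs sampler with run length $T_n$. Let $X^{(t)}$ denote the field generated from $\Theta_t$.

**Theorem 4.1.** *Assume (M), and let the errors have a fixed symmetric law satisfying (SD) and (L). Let the data be generated with any fixed value of $\Theta$. For every $\varepsilon>0$ there is $t$, independent of $n$, such that for all large $n$*

$$
\mathbf E\big\|\mathcal L(\Theta_t,X^{(t)}\mid Y)-\mathcal L(\Theta,X\mid Y)\big\|\le\varepsilon.
$$

Under these assumptions the joint posterior can thus be sampled to fixed accuracy at cost $n^{1+o(1)}$. This is consistent with the failure of geometric ergodicity in [22], which comes from excursions of $\Theta$ far into the tails.

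## 5. Discussion

For a model of fixed size, the classification in [22] depends on the tails of the errors. Our results show that, as the field grows, a different property becomes useful. A self-decomposable error can be shrunk and then restored to its original law by adding independent noise. A Gaussian field permits the same operation, provided that the amount of shrinkage varies slowly in space. Applying it to both at once erases a distant region, almost preserves a nearby one, and leaves the joint law of the model unchanged.

Several questions remain. Theorem 3.3 does not bound the spectral gap, or the convergence time from an arbitrary point. It is an asymptotic statement, and the value of $n_0$ supplied by the proof is not of practical size. Intrinsic priors, infill limits with $\kappa\to\infty$, and unknown covariance parameters are not covered. Although Theorem 3.2 holds on every graph, the sampling argument uses the geometry of $\mathbb Z^d$. Finally, we have shown that (SD) is sufficient for decay, and not that it is necessary.

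## 6. Proofs of main results

**Proof of Theorem 3.1.** The use of added noise to compare rescaled location experiments is classical [21]. Here the scaling varies from site to site.

We may take $m=0$. Let $D=\mathrm{diag}(\tanh t_j)$. The identity

$$
1-\tanh t_j\tanh t_k=\frac{\cosh(t_j-t_k)}{\cosh t_j\cosh t_k}
$$

shows that the hypothesis gives $D\Sigma D\preceq\Sigma$ or $DQD\preceq Q$. These are equivalent, since they say that $Q^{1/2}DQ^{-1/2}$, or its transpose, has norm at most one.

Take $G\sim N(0,\Sigma-D\Sigma D)$, and take $Z_j'$ as in (SD) with $c=\tanh t_j$. Let all these variables be independent of each other and of $(X,Z)$. Define

$$
\tilde X=DX+G,\qquad \tilde Z_j=D_{jj}Z_j+Z_j',\qquad \tilde Y_j=\tilde X_j+\tilde Z_j .
$$

Then $(\tilde X,\tilde Y)$ has the law of $(X,Y)$. Moreover $\tilde Y_j=D_{jj}Y_j+G_j+Z_j'$ and $\tilde X_B=G_B$, so $(\tilde Y,\tilde X_B)$ is a function of $(Y,G,Z')$. Conditioning reduces differential entropy $h$, and therefore

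$$
\begin{aligned}
h(X_A\mid Y,X_B)&=h(\tilde X_A\mid\tilde Y,\tilde X_B)\\
&\ge h(\tilde X_A\mid Y,G,Z')=h(X_A\mid Y)+\sum_{j\in A}\log\tanh t_j .
\end{aligned}
$$

This is the result whenever $h(X_A\mid Y)$ is finite.

In general, let $\zeta$ be an independent Brownian motion in $\mathbb R^O$, and put $Y^u=Y+\zeta_u$. The errors of $Y^u$ satisfy (SD). Also $I(X;Y^u)\le I(X;X_O+\zeta_u)<\infty$, so the result holds for $Y^u$. Since $\mathcal L(X\mid Y^u)=\mathcal L(X\mid Y^v,\,v\ge u)$, martingale convergence shows that this law almost surely converges weakly to $\pi$ along a sequence $u\downarrow0$. Lower semicontinuity of mutual information and Fatou's lemma complete the proof. ∎

**Proof of Theorem 3.2.** Define $\gamma$ by $e^{-\gamma}=\rho$, so that $\cosh\gamma=(\beta+\alpha)/(\beta-\alpha)$. For a positive integer $N$, put $k_j=\min\{\mathrm{dist}(j,B),N\}$ and $t_j=\gamma k_j$. Neighbouring values of $k_j$ differ by at most one.

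Let $S=\mathrm{diag}((-1)^{k_j})$ and $Q_1=(Q-SQS)/2$. The matrix $Q_1$ consists of the entries of $Q$ with $|k_i-k_j|=1$. Both $Q$ and $SQS$ have spectrum in $[\alpha,\beta]$, so $\|Q_1\|\le(\beta-\alpha)/2$. Hence

$$
\big(Q_{ij}\cosh(t_i-t_j)\big)=Q+(\cosh\gamma-1)Q_1\succeq\Big\{\alpha-(\cosh\gamma-1)\frac{\beta-\alpha}2\Big\}I=0.
$$

Apply Theorem 3.1 and let $N\to\infty$. ∎

The proof of Theorem 3.3 uses five lemmas. The first two bound the cost of resampling a small set, for all data. The third gives a local reparametrisation in which the posterior is nearly a product measure. The fourth deals with the rare places where that approximation fails, and the fifth converts variance inequalities into convergence bounds. Treating rare bad regions separately is standard for disordered spin systems [7, 14]. Here the regions depend on the current state as well as on the data, because (3) only controls typical boundary values.

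Throughout this proof (SD), (L) and (M) are in force, and $c,C$ denote positive constants depending only on $d,r,\alpha,\beta,K$. We use three known results.

**(F1)** [2] Let a probability measure have density $e^{-U}$, where $U$ is $a$-strongly convex and has a $b$-Lipschitz gradient. Then, for any partition of the coordinates into blocks, $\mathrm{Var}(g)\le(b/a)\sum_{\text{blocks }R}\mathcal V_R(g)$, where $\mathcal V_R$ is computed under that measure.

**(F2)** [20] If $\varphi$ is $L$-Lipschitz on a Euclidean space and $\epsilon>0$, there is $\psi$ with $\epsilon$-Lipschitz gradient such that $0\le\varphi-\psi\le L^2/\epsilon$. It is the Lasry–Lions regularisation with parameters $2/\epsilon$ and $1/\epsilon$.

**(F3)** [8] Let $\xi_1,\ldots,\xi_k$ be jointly Gaussian vectors whose covariance matrix $\Gamma$ satisfies $\Gamma\preceq p\,\mathrm{diag}(\Gamma_{11},\ldots,\Gamma_{kk})$. Then $\mathbf E\prod_j g_j(\xi_j)\le\prod_j\{\mathbf E g_j(\xi_j)^p\}^{1/p}$ for all $g_j\ge0$.

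Since $\beta^{-1}I\preceq\Sigma\preceq\alpha^{-1}I$, fact (F3) applies with $p=\kappa$ to any disjoint subvectors of $X$.

**Lemma 6.1.** *Let a law on $\mathbb R^k$ have density proportional to $\exp\{-\frac12x^{\mathsf T}\Gamma x+b^{\mathsf T}x+\varphi(x)\}$, where $\alpha I\preceq\Gamma\preceq\beta I$ and $|\varphi(x)-\varphi(x')|\le K'\|x-x'\|_1$. For any partition into blocks,*

$$
\mathrm{Var}(g)\le(2\kappa+1)e^{2K'^2k/\alpha}\sum_{\text{blocks }R}\mathcal V_R(g).
$$

**Proof.** We use the smoothing and perturbation argument attributed to Miclo in [5]. Apply (F2) with $L=K'\sqrt k$ and $\epsilon=\alpha/2$. When $\varphi$ is replaced by $\psi$, (F1) gives the inequality with constant $2\kappa+1$.

Each of $\mathrm{Var}(g)$ and $\mathcal V_R(g)$ is an infimum of integrals of $(g-g')^2$, over constants $g'$ or over functions $g'$ of the coordinates outside $R$. Restoring $\varphi$ therefore multiplies the constant by at most $\exp\{\mathrm{osc}(\varphi-\psi)\}$. ∎

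**Lemma 6.2.** *If $R\subset V$ and $|R|\le N$, then*

$$
\mathcal V_R(g)\le\exp\{CN^{d/(d+1)}\}\,\mathcal E_R(g).
$$

*This holds for all data, and also conditionally on any values of the field outside $R$.*

**Proof.** Work conditionally on the field outside $R$, and put $s=\lceil N^{1/(d+1)}\rceil$. In each coordinate direction, divide $\mathbb Z^d$ into consecutive slabs of width $r$. Select the residue class of slabs, modulo $s$, which contains the fewest sites of $R$. Let $S$ consist of the sites of $R$ in selected slabs.

Then $|S|\le dN/s$, and $U=R\setminus S$ splits into non-interacting pieces of at most $(rs)^d$ sites. Let $S'$ be the set of sites of $U$ within distance $r$ of $S$, and put $F=S\cup S'$. We have $|F|\le C|S|$.

We first show that the marginal law of $X_F$ is covered by Lemma 6.1. Under the conditional prior,

$$
X_{R\setminus F}=\Lambda X_F+\xi,\qquad \Lambda=-(Q_{R\setminus F,R\setminus F})^{-1}Q_{R\setminus F,F},
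$$

where $\xi$ is independent of $X_F$. A Neumann series bounds the $(j,k)$ entry of the inverse matrix by $\alpha^{-1}(1-\alpha/\beta)^{|j-k|/r}$. Hence $\Lambda$ has absolute column sums at most $C$. The log-likelihood of $x_F$ is

$$
\sum_{j\in O\cap F}\log f_j(y_j-x_j)+\log\mathbf E_\xi\prod_{j\in O\cap(R\setminus F)}f_j\{y_j-(\Lambda x_F)_j-\xi_j\},
$$

and by (L) it is $C$-Lipschitz for $\|\cdot\|_1$. The prior precision of $X_F$ is a Schur complement, with spectrum in $[\alpha,\beta]$. Thus Lemma 6.1 holds for the two blocks $S,S'$, with a constant $\tau\le Ce^{C|S|}$.

Apply it to $a(X_S)+b(X_{S'})$, where $a$ and $b$ have unit variance and correlation $\theta\ge0$. We obtain $2(1+\theta)\le2\tau(1-\theta^2)$. So the maximal correlation of $X_S$ and $X_{S'}$ is at most $1-1/\tau$, and by the Markov property the same is true of $X_S$ and $X_U$. If $S$ or $S'$ is empty, these vectors are independent.

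On centred functions, the sum of the projections $E_S$ and $E_U$ therefore has norm at most $2-1/\tau$. Equivalently,

$$
\mathcal V_R(g)\le\tau\{\mathcal V_S(g)+\mathcal V_U(g)\}.
$$

Lemma 6.1 gives $\mathcal V_S(g)\le Ce^{C|S|}\mathcal E_S(g)$. Given $X_S$, the pieces of $U$ are independent. The Efron–Stein inequality and Lemma 6.1 then give $\mathcal V_U(g)\le e^{Cs^d}\mathcal E_U(g)$. Both $|S|$ and $s^d$ are at most $CN^{d/(d+1)}$. ∎

We next construct the reparametrisation. It is the Rosenblatt transform [25] of a Vecchia approximation [26], with the sites ordered by a colouring, as in local state preparation [6].

Fix $W\subset V$ and an integer $\ell\ge r$. Tile $\mathbb Z^d$ by cubes of side $\ell$, and colour each cube by the parities of its $d$ indices. The non-empty intersections of cubes with $W$ are called *cells*. Distinct cells of the same colour are more than $\ell$ apart. Order $W$ by colour, and arbitrarily within each colour.

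For $i\in W$, let $J_i$ consist of the earlier sites of $W$ together with $V\setminus W$, and let $B_i=\{j\in V:|i-j|\le\ell\}$. Let $p_i$ be the conditional density of $X_i$ given $X_{J_i\cap B_i}$ and $Y_{O\cap B_i}$ in model (1). It is positive and continuous. Define $u_i$ to be the corresponding distribution function evaluated at $x_i$.

For fixed $(x_{V\setminus W},y)$, the triangular map $x_W\mapsto u$ is a bijection onto $(0,1)^W$. It sends the probability density $\hat\pi=\prod_{i\in W}p_i$ to Lebesgue measure. It sends $\pi(\cdot\mid x_{V\setminus W})$ to

$$
\mu(du)=e^{H(u)}\,du,\qquad H(u)=\log\frac{\pi(x_W\mid x_{V\setminus W})}{\hat\pi(x_W)}.
$$

**Lemma 6.3.** *This construction has the following properties.*

1. *The coordinate $u_i$ depends only on $(x,y)$ within distance $\ell$ of $i$. Conversely, $x_i$ depends only on $(u,x_{V\setminus W},y)$ within distance $C\ell$ of $i$.*
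2. *If $u$ and $u'$ differ only in one cell, then $H(u)-H(u')$ depends only on $(u,u',x_{V\setminus W},y)$ within distance $C\ell$ of that cell.*
3. $\mathbf E\int|e^{H(u)}-1|\,du\le C|W|^{1/2}e^{-c\ell}$.

**Proof.** 1. The first assertion holds by definition. To recover $x$ in a cell we need $u$ in that cell, the nearby values of $x_{V\setminus W}$ and $y$, and $x$ in adjacent cells of earlier colours. There are $2^d$ colours, so this recursion has depth at most $2^d$.

2. Up to a constant not depending on $u$, the function $H$ equals

$$
-\tfrac12(x-m)^{\mathsf T}Q(x-m)+\sum_{j\in O}\log f_j(y_j-x_j)-\sum_{i\in W}\log p_i .
$$

This is a sum of terms, each involving sites in a ball of radius $\ell$. The assertion follows from part 1.

3. By the chain rule, the expected Kullback–Leibler divergence of $\pi(\cdot\mid X_{V\setminus W})$ from $\hat\pi$ is

$$
\sum_{i\in W}I(X_i;X_{J_i},Y\mid X_{J_i\cap B_i},Y_{O\cap B_i})\le\sum_{i\in W}I(X_i;X_{V\setminus B_i}\mid X_{J_i\cap B_i},Y_{O\cap B_i}).
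$$

The inequality holds because the errors outside $B_i$ are independent of $X$ and of the errors inside. Theorem 3.2 and Remark 2 bound each term by $Ce^{-c\ell}$, since $\mathrm{dist}(i,V\setminus B_i)\ge\ell/r$. Now use the inequalities of Pinsker and Jensen. ∎

From now on, write $\lambda=\log n$ and $a=1/(2d^2)$, so that $\eta<a/2$. We assume that $n$ is large.

**Lemma 6.4.** *Let $W\subset V$ with $1\le|W|\le\lambda^{3d}$. There is a function $\epsilon_W(Y)\ge0$ such that all bounded $g$ satisfy*

$$
\mathcal V_W(g)\le T\,\mathcal E_W(g)+\epsilon_W(Y)\|g\|_\infty^2,\qquad \mathbf E\,\epsilon_W(Y)\le\delta,
$$

*where $T=\exp(C\lambda^{1-a/2}\log\lambda)$ and $\delta=\exp(-c\lambda^{1+a/2})$.*

**Proof.** Use the reparametrisation with $\ell=\lceil\lambda^a\rceil$, and put $k=\lceil\lambda^{1-a/2}\rceil$.

*Step 1: defects.* For $u,v\in(0,1)^W$ and a set of cells $\mathcal A$, let $u^{\mathcal A}$ equal $v$ on $\mathcal A$ and $u$ elsewhere. Call the pair $(u,v)$ *rough* at the cell $b$ if

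$$
|H(u^{\mathcal A\cup\{b\}})-H(u^{\mathcal A})|>1/|W|\quad\text{for some }\mathcal A.
$$

Call $b$ a *defect* of $u$ if the set of $v$ for which $(u,v)$ is rough at $b$ has Lebesgue measure greater than $1/(4|W|)$.

By Lemma 6.3(2), it suffices to consider sets $\mathcal A$ of cells within distance $C\ell$ of $b$. There are at most $C$ such sets. If $u$ and $v$ are independent and uniform, each $u^{\mathcal A}$ is uniform. The probability of roughness at $b$ is then at most

$$
C\,\mathrm{Leb}\{|H|>1/(2|W|)\}\le C|W|\int|e^H-1|.
$$

By Markov's inequality, the set of $u$ with a defect at $b$ has Lebesgue measure at most $C|W|^2\int|e^H-1|$. Its $\mu$-measure is larger by at most $\int|e^H-1|$.

Let $U$ be the image of the true field $X_W$. Given $(X_{V\setminus W},Y)$, it has law $\mu$. Lemma 6.3(3) therefore gives

$$
\mathbf P(b\text{ is a defect of }U)\le C|W|^{5/2}e^{-c\ell}\le e^{-c'\ell}.\tag{5}
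$$

*Step 2: there are few defects.* By Lemma 6.3, the event in (5) depends only on $(X,Z)$ within distance $C\ell$ of $b$. Consider $j$ cells for which these neighbourhoods are disjoint. The corresponding events are independent given $X$. Applying (F3) to their conditional probabilities bounds their joint probability by $e^{-c'\ell j/\kappa}$.

Any $k$ cells contain $j=\lceil k/C\rceil$ cells with disjoint neighbourhoods. Hence

$$
\mathbf P(U\text{ has more than }k\text{ defects})\le\big(|W|e^{-c'\ell/\kappa}\big)^j\le e^{-ck\ell}.\tag{6}
$$

*Step 3: paths between states with few defects.* We use a canonical path argument in the manner of [18]. Fix $(x_{V\setminus W},y)$, and regard $g$ as a function of $u$. Fix a set $\mathcal R$ of at most $2k$ cells, and list the other cells as $b_1,\ldots,b_J$, where $J\le|W|$. Put

$$
w_j(u,v)=u^{\{b_1,\ldots,b_j\}},\qquad 0\le j\le J.
$$

Let $\Omega$ be the set of pairs $(u,v)$ which are rough at none of $b_1,\ldots,b_J$. On $\Omega$ we have $H(u)\le H(w_j)+1$. Consequently, for every $\phi\ge0$,

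$$
\iint_\Omega\phi(w_j)\,\mu(du)\,dv\le e\iint\phi(w_j)e^{H(w_j)}\,du\,dv=e\,\mu(\phi).\tag{7}
$$

Let $G_{\mathcal R}$ be the set of $u$ whose defects all lie in $\mathcal R$. If $u,u'\in G_{\mathcal R}$, the set of $v$ for which both $(u,v)$ and $(u',v)$ lie in $\Omega$ has measure at least $1/2$. For each such $v$, join $u$ to $u'$ by the path

$$
w_0(u,v),\ \ldots,\ w_J(u,v),\ w_J(u',v),\ \ldots,\ w_0(u',v).
$$

Each step changes a single cell, except the middle step, which changes only $\mathcal R$. By Lemma 6.3(1), a step changes the original field only on a set $R\subset W$ of at most $N=Ck\ell^d$ sites. This set depends on $\mathcal R$ and the step, but not on $u,u',v$.

At the two ends $w,w'$ of the step, $E_Rg$ takes the same value. Thus

$$
\{g(w)-g(w')\}^2\le2(g-E_Rg)^2(w)+2(g-E_Rg)^2(w').
$$

Apply the Cauchy–Schwarz inequality along the path, integrate over $u,u',v$, and use (7) for each term. This gives

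$$
\iint_{G_{\mathcal R}\times G_{\mathcal R}}\{g(u)-g(u')\}^2\,\mu(du)\,\mu(du')\le 8e(2J+1)^2\max_{R\subset W,\ |R|\le N}\mu\{(g-E_Rg)^2\}.\tag{8}
$$

*Step 4: conclusion.* If $u$ and $u'$ each have at most $k$ defects, they lie in a common set $G_{\mathcal R}$. There are at most $(|W|+1)^{2k}$ choices of $\mathcal R$. Summing (8) and applying Lemma 6.2, we find

$$
\begin{aligned}
\mathrm{Var}_\mu(g)\le{}& C(|W|+1)^{2k+2}e^{CN^{d/(d+1)}}\sum_{i\in W}\mu\{(g-E_{\{i\}}g)^2\}\\
&+4\|g\|_\infty^2\,\mu(\text{more than }k\text{ defects}).
\end{aligned}
$$

Since $N\le C\lambda^{1+ad}$, we have $N^{d/(d+1)}\le C\lambda^{1-1/(2d+2)}\le C\lambda^{1-a/2}$. The first coefficient is therefore at most $T$. Integrate over $X_{V\setminus W}$ under $\pi$, and use (6) together with $k\ell\ge\lambda^{1+a/2}$. ∎

**Lemma 6.5.** *Suppose that $\mathcal V_W(g)\le\tau\mathcal E_W(g)+\epsilon\|g\|_\infty^2$ for all bounded $g$, where $\tau\ge1$. Then*

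$$
\|P_W^tg-E_Wg\|_{L^2(\pi)}\le\|g\|_\infty\big(e^{-t/(2\tau|W|)}+\sqrt\epsilon\big).
$$

**Proof.** Put $g_t=P_W^tg$ and $v_t=\mathcal V_W(g_t)$. We have $E_Wg_t=E_Wg$ and $\|g_t\|_\infty\le\|g\|_\infty$. Since $P_W$ is an average of orthogonal projections,

$$
v_t-v_{t+1}=\langle g_t,(I-P_W^2)g_t\rangle\ge\frac{\mathcal E_W(g_t)}{|W|}\ge\frac{v_t-\epsilon\|g\|_\infty^2}{\tau|W|}.
$$

Iterate this inequality and take square roots. ∎

**Proof of Theorem 3.3.** 1. Apply Lemma 6.3 with $W=V$ and $\ell=\lceil\lambda^2\rceil$, so that $\mathbf E\|\pi-\hat\pi\|\le C\sqrt n\,e^{-c\lambda^2}$. For a cell $b$, let $W_b$ be the set of sites within the distance $C\ell$ of $b$ given by Lemma 6.3(1). Then $|W_b|\le\lambda^{3d}$, and each site belongs to at most $C$ of these sets.

The function $E_{W_b}g$ does not depend on the coordinates of $u$ in $b$. Under $\hat\pi$ the coordinates of $u$ are independent, so the Efron–Stein inequality gives

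$$
\mathrm{Var}_{\hat\pi}(g)\le\sum_b\hat\pi\{(g-E_{W_b}g)^2\}.
$$

Replace $\hat\pi$ by $\pi$ on both sides, and then apply Lemma 6.4. This yields

$$
\mathrm{Var}_\pi(g)\le CT\,\mathcal E_V(g)+\Big(\sum_b\epsilon_{W_b}(Y)+Cn\|\pi-\hat\pi\|\Big)\|g\|_\infty^2 .
$$

For large $n$ we have $CT\le T_n$, and the quantity in brackets has expectation at most $\delta_n^3$. Markov's inequality gives (4). The convergence bound follows from reversibility and Lemma 6.5, applied to $g=d\nu/d\pi$.

2. Consider stage $j$. Write $i=i_j$, and let $W$ be the set of sites updated. In this paragraph operators and norms refer to $\pi_j$. This is the posterior in a model of the form (1), so Lemma 6.4 applies to it.

Let $g=d\pi_{j-1}/d\pi_j$. By (L) and the Cauchy–Schwarz inequality,

$$
\pi_j(g^2)=\iint\frac{f_i(Y_i-x_i')}{f_i(Y_i-x_i)}\,\pi_{j-1}(dx)\,\pi_{j-1}(dx')\le\pi_{j-1}\big(e^{2K|x_i-m_i|}\big).
$$

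The average of a posterior is the prior, so $\mathbf E\,\pi_j(g^2)\le C$.

Next, $E_Wg$ is the ratio of the marginal densities of $\pi_{j-1}$ and $\pi_j$ outside $W$. Pinsker's inequality, data processing and Theorem 3.2 give

$$
\big(\mathbf E\|E_Wg-1\|_1\big)^2\le2I(X_i;X_{V\setminus W}\mid Y_{i_1},\ldots,Y_{i_{j-1}})\le Ce^{-c\lambda^2}.
$$

Put $M=\delta^{-1/4}$ and $g_M=\min(g,M)$. Then $\|g-g_M\|_1\le\pi_j(g^2)/M$, and

$$
\|P_W^{T_n}g-1\|_1\le2\|g-g_M\|_1+\|P_W^{T_n}g_M-E_Wg_M\|_2+\|E_Wg-1\|_1 .
$$

For large $n$ we have $T_n/(T|W|)\ge\lambda^3$. Lemmas 6.4 and 6.5 now show that

$$
\mathbf E\|\pi_{j-1}P_W^{T_n}-\pi_j\|\le C\delta^{1/4}.
$$

Markov kernels contract total variation, so the errors of the stages add. Their sum is at most $Cn\delta^{1/4}\le\delta_n$. ∎

**Proof of Theorem 4.1.** By translation, take the true mean to be zero. Let $p$ be the density of $Y$. The posterior density of $\Theta$ is proportional to $p(Y-\theta\mathbf 1)$. Subtracting a posterior draw $\Theta\mathbf 1$ therefore resamples $Y$ from its conditional law on the line $Y+\mathbb R\mathbf 1$. It follows that, for a posterior draw $(\Theta,X)$,

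$$
(X-\Theta\mathbf 1,\ Y-\Theta\mathbf 1)\text{ has the law of model (1) with }m=0.\tag{9}
$$

In that model each $Y_i$ is symmetric, with density bounded below on $[-1,1]$ uniformly in $i$ and $n$. The empirical distribution function of $Y$ has variance at most $C/n$ at every point. To see this, condition on $X$, and apply the Gaussian Poincaré inequality to the conditional mean, using that (L) makes the error density bounded.

Chebyshev's inequality and $s\asymp n^{-1/2}$ now show that $\mathrm{med}\,Y/s$ is tight. Also $\bar X/s$ is standard normal. Let $\omega_R(Y)$ be the posterior probability that $|\bar X-\mathrm{med}\,Y|>Rs$. By (9),

$$
\lim_{R\to\infty}\limsup_{n\to\infty}\mathbf E\,\omega_R(Y)=0.\tag{10}
$$

Let $\nu_0$ be the law of $\Theta_0$. The inequality $(z-b)^2/2\le z^2+b^2$ gives

$$
N(\bar x,s^2)\ge2^{-1/2}e^{-R^2}\nu_0\qquad\text{when }|\bar x-\mathrm{med}\,Y|\le Rs.\tag{11}
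$$

On the event $\omega_R\le1/2$, the law $\nu_0$ is therefore $M$-warm with $M=3e^{R^2}$. The exact centred chain remains $M$-warm at all times.

Couple this chain with a stationary copy. At each iteration in which both values of $\bar X$ are within $R's$ of the median, (11) allows them to coalesce with probability at least $2^{-1/2}e^{-R'^2}$. The expected proportion of other iterations is at most $(M+1)\omega_{R'}$. By Markov's inequality, the distance from stationarity after $t$ iterations is at most

$$
2(M+1)\omega_{R'}+\big(1-2^{-1/2}e^{-R'^2}\big)^{t/2}.
$$

Using (10), choose $R$, then $R'$, then $t$, so that the expected distance is at most $\varepsilon/2$ for large $n$, including the contribution of the event $\omega_R>1/2$.

Finally, the error of the tempered sampler at $(\theta,Y)$ is a function of $Y-\theta\mathbf 1$. By (9), warmness and Theorem 3.3(2), replacing the exact draws adds at most $(t+1)M\delta_n$ to the expected error on the event $\omega_R\le1/2$. This tends to zero. ∎

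**Proof of Proposition 2.1.** For each $v\in\{1,\ldots,L\}^2$, place three variables $x_v,x_v^+,x_v^-$ at the sites $(3v_1+e,v_2)$, $e=0,1,2$. For constants $a,b$ to be chosen, take a centred prior with quadratic form

$$
a^{-2}\sum_vx_v^2+ba^{-2}\sum_{v\sim w}(x_v-x_w)^2+\sum_{v,\pm}(x_v^\pm-x_v)^2 .
$$

Its eigenvalues are bounded above and away from zero, uniformly in $L$. Leave $x_v$ unobserved, and observe the values $\pm a$ at $x_v^\pm$.

Let $\phi$ be the convolution of the standard Gaussian and Cauchy densities, so that $\phi(z)\asymp(1+z^2)^{-1}$. The variables $\sigma_v=x_v/a$ have posterior density proportional to

$$
\exp\Big(b\sum_{v\sim w}\sigma_v\sigma_w\Big)\prod_v\psi_v(\sigma_v),\qquad \psi_v(z)=e^{-(1+b\deg v)z^2/2}\phi(az-a)\phi(az+a).
$$

The even function $\psi_v$ has mass $O(a^{-4})$ on $[-\frac12,\frac12]$, and total mass at least $c_ba^{-3}$. Given the other $\sigma_w$, the density of $|\sigma_v|$ is proportional to $\cosh(hz)\psi_v(z)$ for some $h$. The first factor increases with $z$. Hence the conditional probability that $|\sigma_v|<\frac12$ is at most $p=C_b/a$.

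Given the absolute values, the signs form a ferromagnetic Ising model with no external field. Call an edge *broken* if its endpoints have opposite signs. In the Edwards–Sokal coupling [13], broken edges are closed. An edge with both absolute values at least $\frac12$ is closed with probability at most $2e^{-b/2}$, given the states of the other edges.

Let $F$ be a set of edges. Either at least $|F|/8$ of its endpoints have absolute value below $\frac12$, or at least half of its edges have no such endpoint. Choosing $b$ and then $a$ large, we obtain

$$
\pi(\text{all edges of }F\text{ are broken})\le4^{|F|}p^{|F|/8}+(2e^{-b/2})^{|F|/2}\le2\cdot10^{-|F|}.
$$

Let $G$ be the event that unbroken edges cross the square vertically, and cross each of its upper and lower halves horizontally. If $G$ fails, planar duality gives a self-avoiding dual path across at least $\lfloor L/2\rfloor$ broken edges. Counting such paths gives $\pi(G^c)\le e^{-cL}$ for large $L$.

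On $G$, every horizontal crossing meets the vertical one, so all horizontal crossings have the same sign. This divides $G$ into events $G_+$ and $G_-$, which by symmetry have equal probability, at least $1/3$. A single-site update leaves one of the two disjoint horizontal crossings intact, so it cannot lead from $G_+$ to $G_-$.

The law $\nu=\pi(\cdot\mid G_+)$ is $3$-warm, and hence $\nu P^t(G_-)\le3te^{-cL}$. Therefore $\|\nu P^t-\pi\|\ge\frac13-3te^{-cL}$, which proves the result. ∎

## References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

[2] Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[3] Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* **52**.

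[4] Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B. and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

[5] Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* **24**.

[6] Brandão, F. G. S. L. and Kastoryano, M. J. (2019). Finite correlation length implies efficient preparation of quantum thermal states. *Comm. Math. Phys.* **365**.

[7] Cesi, F., Maes, C. and Martinelli, F. (1997). Relaxation of disordered magnets in the Griffiths' regime. *Comm. Math. Phys.* **188**.

[8] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**.

[9] Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika* **89**.

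[10] Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34**.

[11] de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

[12] Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**.

[13] Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38**.

[14] El Alaoui, A., Eldan, R., Gheissari, R. and Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

[15] El Alaoui, A. and Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields* **181**.

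[16] Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47**.

[17] Han, Y. (2026). Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002.

[18] Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18**.

[19] Jylänki, P., Vanhatalo, J. and Vehtari, A. (2011). Robust Gaussian process regression with a Student-t likelihood. *J. Mach. Learn. Res.* **12**.

[20] Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55**.

[21] Lehmann, E. L. (1988). Comparing location experiments. *Ann. Statist.* **16**.

[22] Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* **36**. arXiv:0710.4234.

[23] Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* **20**. arXiv:1401.6450.

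[24] Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. B* **59**.

[25] Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**.

[26] Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B* **50**.
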